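# Tight Conditional Bounds for Roots of Function-Free Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Muggleton proposed inverting implication by extracting nth roots of clauses. He gave non-deterministic algorithms and left their time complexity open. It is shown here that, for every fixed n ≥ 2, the existence of an nth root is NP-complete. For function-free clauses of unbounded arity, upper bounds are given together with lower bounds that match them under the Exponential Time Hypothesis (ETH). With at most k terms and arity at most k, the cost is $2^{\Theta(k\log k)}$. The lower bound holds even when the root to be found loses no literals or terms in self-resolution. For clauses $p(X_1,..,X_k)\leftarrow p(X_{g(1)},..,X_{g(k)})$, finding a linearly recursive root costs $2^{\Theta(k/\log k)}$. This rises to $2^{\Theta(k)}$ when unary conditions on the variables are allowed. The bound $2^{\Theta(k/\log k)}$ also applies to the classical problem of solving $f^n=g$ for a self-map g of a k-element set.

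## 1 Introduction

Muggleton [13] introduced roots of clauses in order to reach generalisations that θ-subsumption misses. A clause C is an nth root of D when D can be obtained by resolving n copies of C. For instance, with

$$\begin{aligned}C&=p(X_1,X_2,X_3,X_4)\leftarrow p(X_1,X_1,X_2,X_3)\\ D&=p(X_1,X_2,X_3,X_4)\leftarrow p(X_1,X_1,X_1,X_2)\end{aligned}$$

C is a square root of D. It implies D but does not θ-subsume it.

The algorithms of [13] guess a flattening of D and then a matching between its literals. That paper does not analyse their cost, but it identifies two difficulties. Self-resolution can erase literals and terms, and the right value of n is unknown. One might hope that roots become easy to find once these difficulties are removed. The present paper shows that they do not, and determines for three classes of clauses how much of the search can be avoided.

The bounds are stated for *map clauses*

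$$p(X_1,..,X_k)\leftarrow p(X_{g(1)},..,X_{g(k)}),\ S$$

where S is a set of non-recursive *side atoms* over $X_1,..,X_k$. A definite clause is *linear* if exactly one body atom has the predicate of the head. For each fixed n ≥ 2 the cost of finding a linear nth root is as follows, up to factors polynomial in the input size.

| Side atoms | Time sufficient | Time impossible under ETH |
|---|---|---|
| none | $2^{O(k/\log k)}$ (Theorem 19) | $2^{o(k/\log k)}$ (Theorem 11) |
| unary, any number of predicates | $2^{O(k)}$ (Theorem 19) | $2^{o(k)}$ (Theorem 12) |
| at most binary | $2^{O(k\log k)}$ (Section 4) | $2^{o(k\log k)}$ (Theorem 7) |

For square roots the word "linear" can be dropped throughout. For every fixed n it can be dropped from the first lower bound and from the whole last row. The last upper bound extends to all function-free clauses with at most k terms and arity at most k (Theorem 3). The published results used in the proofs are stated in Appendix A.

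## 2 Iterative roots

Implication between clauses is undecidable [15], even for Horn clauses [12]. These results concern derivations of unbounded length and give no bound for roots of a given order. Idestam-Almquist [7] studies roots in a calculus with factoring. The original definition of [13] is used here.

A map f with $f^n=g$ is an *iterative nth root* of g. Such roots were studied by Isaacs [9]. On finite sets, Snowden and Howie [16] characterise the maps with square roots, and Higgins [6] and Kozyra [10] give methods for constructing them. Kutz [11] proves NP-hardness for roots of Boolean matrices, that is, of relations. The author knows of no earlier determination of the complexity for maps or for clauses.

Two earlier ideas are used below. The trees of Section 6 adapt the items-and-bins construction of Agarwal et al. [1], who note that it gives hardness for the interleaving distance of merge trees. Touli and Wang [17] compute that distance by a dynamic program related to Lemma 15. The exponent k/log k comes from the method of Bodlaender, Nederlof and van der Zanden [2]. They encode names by subgraphs of logarithmic size in lower bounds, and count small components up to isomorphism in upper bounds.

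## 3 Roots of arbitrary clauses

Clauses are finite sets of literals. Resolution is binary, without factoring. Most general unifiers are chosen to involve only the variables of the two literals unified. The size of D is written |D|.

**Definition 1 (Powers and roots [13])** *Let $C_1,..,C_n$ be variable-disjoint copies of C. Let $E_1=C_1$, and let $E_j$ be a resolvent of $E_{j-1}$ and $C_j$ for $2\le j\le n$. If D is a variant of $E_n$, then D is an nth power of C, and C is an nth root of D, or a root of order n. The literal of $C_j$ resolved upon is its entry literal.*

**Lemma 2 (Survival)** *Let C be a root of D. For each sign, a single substitution maps all literals of C with that sign into D.*

**Proof.** Take the last copy whose entry literal has the opposite sign, or $C_1$ if there is none. All its literals of the given sign enter the derivation. Later steps remove from the current clause only literals of the opposite sign. ∎

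**Theorem 3 (General upper bounds)** *Fix n ≥ 2. Deciding whether a clause D has an nth root is in NP. If D is function-free, with at most k distinct terms and arity at most k, then an nth root can be found, or shown not to exist, in time $2^{O(k\log k)}|D|^{O(1)}$.*

**Proof.** A *plan* records, for each step j, the entry literal and one literal of an earlier copy whose current instance is resolved upon. It mentions at most 2n−2 literals of C and determines all the unifiers.

Let b be any literal over the variables of C. Its occurrence in the ith copy is removed if it is the entry literal of that copy, or if at a later step its current instance equals the literal resolved upon. Let out(b) be the set of final instances of the occurrences of b that are not removed. This set depends only on b and the plan. Hence the plan can be executed on any clause C′ containing the literals it mentions, and it yields $\bigcup_{b\in C'}\mathrm{out}(b)$.

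Given a root C, keep the literals mentioned in its plan and, for each literal of D, one literal that produces it. The result is still a root. By Lemma 2 no literal of C is larger than D, so this root has polynomial size. The root, the plan and the final renaming can be checked in polynomial time by unification on shared terms [14].

Now let D be function-free. By Lemma 2, C uses only predicates and constants of D. The variables of $C_n$ outside its entry literal survive unchanged in $E_n$, so C has at most 2k variables. There are therefore at most $2|D|(3k)^k$ possible literals. Enumerate all executable plans over these literals, and all renamings of D into the variables of the n copies. For each, form $C^*=\{b:\mathrm{out}(b)\subseteq D\}$. Accept if $C^*$ contains the literals of the plan and yields all of D. Any root with this plan and renaming is contained in $C^*$, and then $C^*$ is accepted. ∎

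## 4 Map clauses

Let V = {1,..,k}, with k ≥ 2. For $h:V\to V$ write p(h) for $p(X_{h(1)},..,X_{h(k)})$. The map h acts on atoms by $X_v\mapsto X_{h(v)}$. The product hf means "f, then h". In side atoms, v is written for $X_v$.

**Definition 4 (Map clause)** *Let $g:V\to V$. Let S be a set of unary or binary atoms with arguments among $X_1,..,X_k$ and predicates other than p. The map clause [g,S] is $p(\mathrm{id})\leftarrow p(g),S$.*

Resolving the body of [h,S] with the head of [f,B] gives $[hf,\,S\cup hB]$. So the only nth power of [f,B] is

$$[f^n,\ B\cup fB\cup\dots\cup f^{n-1}B].$$

A sequence $b,fb,..,f^{n-1}b$ lying in S is called a *chain*.

**Lemma 5 (Chain condition)** *Given f, the clause [g,S] has an nth root of the form [f,B] if and only if $f^n=g$ and every atom of S − fS begins a chain.*

**Proof.** If [f,B] is a root, every atom of S − fS lies in B and so begins a chain. Conversely, let B be the set of atoms that begin chains. From any s ∈ S take successive f-preimages within S. Either n−1 steps succeed, or an atom of S − fS is reached earlier. In both cases s lies on a chain. ∎

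A root of a map clause need not be a map clause, since literals may merge. The next lemma controls these other roots. A clause is *constrained* if it is definite and all its variables occur in its head.

**Lemma 6 (Form of roots)** *Let C be an nth root of [g,S], with n ≥ 2. Up to renaming, C is $p(\mathrm{id})\leftarrow p(f_1),..,p(f_r),B$, for distinct self-maps $f_i$ of V and a set B of side atoms. In particular, linear roots are map clauses. Moreover:*

1. *$g=f^d$ for some map f and some d ≥ 2.*
2. *If g is a permutation then r = 1.*
3. *If n = 2 then [g,S] has a linear square root.*

**Proof.** By Lemma 2, all arguments in C are variables, and every positive literal is p applied to k distinct variables. Since C resolves with itself, it has literals of both signs. By induction so does every $E_j$.

Suppose C has more than k variables. We show by downward induction that every $E_j$ is constrained. This holds for $E_n$. Let $E_j$ be constrained, with j ≥ 2. Some variable of $C_j$ is absent from its entry literal. It occurs in $E_j$, hence in the head, but in no literal inherited from $E_{j-1}$. So no positive literal is inherited. Thus $E_{j-1}$ has exactly one positive literal, and it is the one resolved upon. A variable of $E_{j-1}$ outside that literal would occur in $E_j$ but in no literal from $C_j$, and so not in the head. Hence $E_{j-1}$ is constrained. It follows that C is constrained and has k variables, a contradiction.

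So each positive literal of C lists all its variables. The substitution of Lemma 2 sends all these literals to p(id) and is injective on variables. There is therefore only one, and C has the stated form.

Each $E_j$ now has head p(id), after renaming. Let $\Phi_j$ be the set of maps h with p(h) in its body. According to which parent supplies the head resolved upon, either

$$\Phi_j=(\Phi_{j-1}-\{h\})\cup\{hf_1,..,hf_r\}\quad\text{for some }h\in\Phi_{j-1},$$

or

$$\Phi_j=\{f_ih:h\in\Phi_{j-1}\}\cup\{f_l:l\ne i\}\quad\text{for some }i.$$

By induction, $\Phi_j$ contains a positive power of every $f_l$. Since $\Phi_n=\{g\}$, the map g is a positive power of every $f_l$.

If r = 1 then $g=f_1^n$. Otherwise some $f_l$ differs from g, and its exponent is at least 2. This proves (1). If g is a permutation then so is every $f_l$, and the two rules give $|\Phi_j|\ge r$ for all j. This proves (2). If n = 2 and $p(f_i)$ is resolved upon, then $[f_i,B]$ is a square root. This proves (3). ∎

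Linear roots can thus be found by testing all $k^k$ maps against Lemma 5.

## 5 A lower bound without loss of literals

Call an nth root [f,B] *lossless* if f is a permutation, no atom repeats a variable, and $B,fB,..,f^{n-1}B$ are pairwise disjoint. Such a root and its nth power are their own canonical flattenings in the sense of [13]. None of the three kinds of loss listed in Section 5.6 of that paper occurs. What remains to be guessed is the matching of literals.

**Theorem 7 (Binary side atoms)** *Fix n ≥ 2. Under ETH, no algorithm running in time $2^{o(k\log k)}|D|^{O(1)}$ distinguishes map clauses with a lossless nth root from map clauses with no nth root. Three binary side predicates suffice.*

**Proof.** Let G and H be graphs on {1,..,N}. By Fact B it suffices to encode, with k = O(N), whether some bijection carries the edges of G to edges of H.

Take $V=\{0,..,N\}\times\mathbb Z_{3n}$ and $g(u,t)=(u,t+n)$. Write $a_t=(0,t)$, and call $\{(u,t):u\ge1\}$ *layer t*. The set S consists of

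- $next(a_t,a_{t+1})$ for $0\le t<n$;
- $at((u,t),a_t)$ for $u\ge1$ and $0\le t<n$;
- $edge((u,t),(v,t))$ for $0\le t\le n+1$ and each ordered pair u,v adjacent in $G_t$.

Here $G_0=G$ and $G_1=H$. The graphs $G_2,..,G_{n-1}$ are complete. The graphs $G_n$ and $G_{n+1}$ are the complements of G and H respectively.

Suppose a bijection π carries edges of G to edges of H, and put π(0) = 0. Define $f(u,t)=(u',t+1)$, where $u'=\pi(u)$ if $t\equiv0\pmod n$, $u'=\pi^{-1}(u)$ if $t\equiv1\pmod n$, and $u'=u$ otherwise. Then $f^n=g$. The *next* atoms form one chain and the *at* atoms form N disjoint chains. For distinct u,v ≥ 1, the atom $f^t\,edge((u,0),(v,0))$ lies in S exactly for the following values of t:

| Case | Values of t |
|---|---|
| uv is an edge of G | 0,..,n−1 |
| uv is not an edge of G, but π(u)π(v) is an edge of H | 1,..,n |
| neither is an edge | 2,..,n+1 |

So S is a disjoint union of chains. Their first atoms give a lossless root.

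Conversely, suppose [g,S] has an nth root. By Lemma 6 it is [f,B], with f a permutation and $f^n=g$. Take a chain of *next* atoms, beginning with $b=next(x,y)$. Its members are distinct, since otherwise the whole f-orbit of b would lie in S, whereas $gb\notin S$. Hence

$$\{x,..,f^{n-1}x\}=\{a_0,..,a_{n-1}\},\qquad\{y,..,f^{n-1}y\}=\{a_1,..,a_n\}.$$

Applying g and $g^2$ shows that the f-cycle through x consists of the 3n points $a_t$. The two displayed arcs of this cycle share exactly n−1 points, so $y=fx$ or $y=f^{-1}x$. In the second case $a_n=f^{-1}x$ and $a_0=f^{n-1}x$. This gives $g(a_n)=a_0$, which is false. So y = fx. Since f commutes with g, it follows that $f(a_t)=a_{t+1}$ for all t.

The atom $at((u,0),a_0)$ is therefore not in fS, and it begins a chain. So $f^t$ maps layer 0 into layer t for t < n. In particular $f(u,0)=(\pi(u),1)$ for a bijection π. Also $f^{-1}=g^{-1}f^{n-1}$ maps layer 0 into layer 3n−1, which carries no *edge* atoms. Each *edge* atom of layer 0 therefore begins a chain, and its image lies in S. Thus π carries edges of G to edges of H. ∎

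## 6 Lower bounds without binary side atoms

### 6.1 Links between trees

A rooted tree is regarded as a self-map g that fixes the root and sends every other point to its parent. The depth of x is written |x|. Call a tree *planted* if it has exactly one point of depth 1 and at least one of depth 2.

**Definition 8 (Link)** *A link from a tree T to a tree T′ is a pair of maps $\alpha:T\to T'$ and $\beta:T'\to T$ with βα = g on T and αβ = g on T′.*

**Lemma 9 (Links and depth)** *In a link between planted trees, one map preserves depth and the other lowers the depth of every non-root point by exactly 1.*

**Proof.** Both maps commute with g; for instance αg = αβα = gα. So they send root to root and never increase depth. Since βα = g, the drop $\delta(x)=|x|-|\alpha x|$ is 0 or 1. If |x| ≥ 2 then αx is not the root, and so δ(gx) = δ(x). There is only one point of depth 1, so δ is constant on non-root points. The same holds for β. Applying βα to a point of depth 2 shows that the two constants sum to 1. ∎

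### 6.2 Encoding exact cover

Let $\mathcal F$ be an instance of exact cover of total size M, as in Fact A. For each element e fix a rooted tree $K_e$ of height at least 1. Two planted trees are built.

- In T the points of depth 2 are the sets $F\in\mathcal F$. Each F has a child (F,e), labelled e, for every e ∈ F.
- In T′ there are two points of depth 2, called *in* and *out*. If e belongs to $d_e$ sets, then *in* has one child labelled e and *out* has $d_e-1$ such children.

Both trees have M points of depth 3, with the same multiset of labels. Each such point with label e is made the top of a copy of $K_e$, whose points inherit the label. Let g be the disjoint union of T and n−1 copies $T'_1,..,T'_{n-1}$ of T′.

**Lemma 10 (Roots and covers)**

1. *If $\mathcal F$ has an exact cover then $g=f^n$ for some f. On the points of any given depth at least 3, f gives label-preserving bijections $T\to T'_1\to\dots\to T'_{n-1}$.*
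2. *If $g=f^d$ with d ≥ 2, then the restriction α of f to T maps into a copy of T′. It preserves depth and is bijective at depth 3. Its image contains every point of that copy which has a child.*
3. *If this α also preserves labels at depth 3, then $\mathcal F$ has an exact cover.*

**Proof.** (1) Let α match the points of depths 0 and 1. Let it send the sets of the cover to *in* and the other sets to *out*. Since the cover is exact, α extends to a label-preserving bijection at depth 3 that respects parents. Extend it identically over the trees $K_e$.

Put $\beta=g\alpha^{-1}$ at depths 3 and greater. Let β send *in* and *out* to the point of depth 1, and the remaining two points to the root. Then (α,β) is a link. Let f be α from T to $T'_1$, the identification from $T'_j$ to $T'_{j+1}$, and β from $T'_{n-1}$ to T. Then $f^n=g$.

(2) Since f commutes with g, it maps each of the n trees into a single tree. So f and $f^{d-1}$ form a link (α,β) from T to the tree containing f(T). That tree is not T. If it were, then f and $f^{d-1}$ would either both preserve depth on T or both fail to, contrary to Lemma 9. So it is a copy of T′.

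Suppose β preserves depth. Every set F has a child, so F lies in the image of g = βα. It is then β(*in*) or β(*out*). This is impossible, since there are at least three sets. So α preserves depth. A point of T′ with a child z equals α(βz). In particular α is onto at depth 3, and hence bijective there.

(3) The parent of α(F,e) is α(F). So the pairs (F,e) with α(F) = *in* correspond bijectively to the children of *in*, with labels preserved. Each element therefore lies in exactly one set F with α(F) = *in*. ∎

### 6.3 Forcing labels to be preserved

**Theorem 11 (Two-literal clauses)** *Fix n ≥ 2. Consider distinguishing the following two cases for a self-map g of k points.*

- *g has an iterative nth root, so that [g,∅] has a linear nth root.*
- *Neither g nor [g,∅] has a root of any order d ≥ 2.*

*This problem is NP-hard. Under ETH it cannot be solved in time $2^{o(k/\log k)}$.*

**Proof.** Give the elements distinct words $w(e)\in\{0,1\}^\ell$, with $1\le\ell=O(\log M)$. Let $K_e$ consist of a path $s_0,..,s_{2\ell}$ descending from its top $s_0$, together with a path of two new points hanging from $s_{2i-2}$ for each i with $w_i(e)=1$. At distance 2i−1 below $s_0$ there are exactly $1+w_i(e)$ points, and each has a child. The map g has $k=O(M\log M)$ points, so $k/\log k=O(M)$.

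If there is an exact cover, Lemma 10(1) gives the first case.

Suppose that $g=f^d$ with d ≥ 2, and take α from Lemma 10(2). Let x ∈ T have depth 3 and label e, and let αx have label e′. Each point z at distance 2i−1 below αx has a child, so z = αz′ for some z′ of the same depth. Then $\alpha(g^{2i-1}z')=\alpha x$. Since α is injective at depth 3, z′ lies below x. Counting these points gives $w_i(e')\le w_i(e)$.

Summed over all x, the two sides are equal, because T and T′ have the same multiset of labels. So equality holds for every x and i, and α preserves labels. By Lemma 10(3) there is an exact cover.

If there is no exact cover, g therefore has no root of order at least 2. By Lemma 6(1), neither has [g,∅]. Fact A completes the proof. ∎

Together with Theorem 3, this shows that the existence of an nth root of a clause is NP-complete for every fixed n ≥ 2. The same holds for iterative nth roots of finite maps, where membership in NP is immediate.

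**Theorem 12 (Unary side atoms)** *Fix n ≥ 2. Under ETH, the existence of a linear nth root of a map clause with unary side atoms, over any number of predicates, cannot be decided in time $2^{o(k)}|D|^{O(1)}$.*

**Proof.** Let every $K_e$ be a single edge, so that k = O(M). Let S contain $q_e(x)$ for each point x of depth 4 and label e, in each of the n trees. If there is an exact cover, the map f of Lemma 10(1) divides S into chains, and so there is a linear root.

Conversely, let [f,B] be an nth root, and let x ∈ T have depth 4 and label e. The atom $q_e(x)$ lies on a chain, beginning with some $q_e(y)$. If it were last on the chain, then fx = gy would have depth 3, contrary to Lemma 10(2). So $q_e(fx)\in S$. Thus α preserves labels at depth 4, and hence at depth 3. Lemma 10(3) and Fact A apply. ∎

### 6.4 Implication

The hardness can also be stated without reference to any resolution calculus.

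**Corollary 13 (Going beyond subsumption)** *Given D = [g,∅], it is NP-hard to decide whether some constrained clause implies D without θ-subsuming it. Under ETH this cannot be decided in time $2^{o(k/\log k)}$.*

**Proof.** Use the instances of Theorem 11. They have g ≠ id, so D is not a tautology. If there is an exact cover, [f,∅] implies D. It does not θ-subsume D, because f moves T to another tree and so f ≠ g.

Suppose there is no exact cover, and let a constrained clause C imply D. By Fact C, after renaming, the head of C is p(id) and each body atom has the form p(f). Fix one such f. Interpret p on the domain V as false exactly on the tuples $(f^j(1),..,f^j(k))$ with j ≥ 0. Any assignment falsifying the head of C also falsifies p(f). So this interpretation is a model of C, and hence of D.

The identity assignment falsifies the head of D, so $g=f^j$ for some j. Now g ≠ id, and g has no root of order at least 2, so j = 1. Every body atom of C is thus p(g), and C ⊆ D. ∎

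## 7 Constructing linear roots

In this section the bounds of Theorems 11 and 12 are attained. Let S be unary. Write Q(x) for the set of predicates q with q(x) ∈ S, and put $Q(U)=\bigcup_{x\in U}Q(x)$. By Lemmas 5 and 6, the task is to find f such that $f^n=g$ and, at every point x,

$$Q(x)\subseteq Q(f^{-1}(x))\cup\bigcap_{j=1}^{n-1}Q(f^jx).\tag{$*$}$$

Any such f has the same periodic points as g. The other points are called *transient*. The *level* of a transient point x is the least t for which $g^tx$ is periodic.

### 7.1 Stacks

**Definition 14 (Stack)** *Let $U=(U_0,..,U_{n-1})$ be a tuple of sets of transient points, each set lying within one level. Extend it by $U_{i+n}=g^{-1}(U_i)$. Then U is a stack if all the sets $U_i$, i ≥ 0, are pairwise disjoint.*

*For $z\in V^{n-1}$, the pair (U,z) is solvable if some map f on $\bigcup_{i\ge1}U_i$ satisfies the following.*

- *$f(U_i)\subseteq U_{i-1}$ for i ≥ 1.*
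- *$f^n=g$ on $U_i$ for i ≥ n.*
- *Condition $(*)$ holds at every $x\in U_i$, i ≥ 0, with $f^{i+j}x$ read as $z_j$ for j ≥ 1.*

**Lemma 15 (Recurrence for stacks)**

1. *If $U_0=\emptyset$, then (U,z) is solvable if and only if every $U_i$ is empty.*
2. *If $U_0=\{u\}$, then (U,z) is solvable if and only if $Q(u)\subseteq Q(U_1)\cup\bigcap_jQ(z_j)$ and $((U_1,..,U_n),(u,z_1,..,z_{n-2}))$ is solvable.*
3. *If $|U_0|\ge2$, then (U,z) is solvable if and only if U is the coordinatewise disjoint union of stacks U′ and U″ such that $U'_0$ and $U''_0$ are non-empty and (U′,z) and (U″,z) are solvable.*

**Proof.** Part (1) is immediate. In (2), f must send all of $U_1$ to u. The equation $f^n=g$ on $U_n$ is then automatic, since both sides equal u. The stated inclusion is $(*)$ at u, and the remaining requirements are those of the shifted stack.

In (3), solutions for U′ and U″ combine to give one for U. Conversely, given f, split $U_0$ into two non-empty parts, and put $x\in U_i$ on the side of $f^ix$. For i ≥ n the points x and $gx=f^nx$ fall on the same side. So the two sides are the extensions of two stacks, and f solves both. ∎

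Each recursive call reduces the number of points in $\bigcup_{i\ge0}U_i$.

### 7.2 Cycles

A *candidate* is a cyclic sequence $c=(c_i)_{i\in\mathbb Z_L}$ of distinct points with $g(c_i)=c_{i+n}$. It is determined by L and $c_0,..,c_{n-1}$, so there are at most $k^{n+1}$ candidates. Let V(c) be the union of the connected components of g that meet c. Call c *good* if some self-map f of V(c) satisfies $f(c_i)=c_{i+1}$, $f^n=g$ and $(*)$. Let $P_t$ be the set of transient g-preimages of $c_t$.

**Lemma 16 (Good candidates)** *A candidate c is good if and only if there are stacks $W^i$, $i\in\mathbb Z_L$, such that for all i and t:*

1. *$P_t$ is the disjoint union of the sets $W^{t-n+1+j}_j$, $0\le j<n$;*
2. *$(W^i,(c_i,..,c_{i+n-2}))$ is solvable;*
3. *$Q(c_i)\subseteq Q(W^i_0)\cup Q(c_{i-1})\cup\bigcap_{j=1}^{n-1}Q(c_{i+j})$.*

**Proof.** Given f, let $W^i_j$ consist of the points x with $f^jx$ transient and $f^{j+1}x=c_i$. These sets partition the transient points of V(c), and $W^i_{j+n}=g^{-1}(W^i_j)$. For j < n, the map g sends $W^i_j$ to $c_{i+n-1-j}$. This gives (1). Conditions (2) and (3) follow by restricting f.

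Conversely, by (1) the sets $W^i_j$ with j < n partition the points of level 1 in V(c). Their extensions therefore partition all its transient points. Send $c_i$ to $c_{i+1}$, send $W^i_0$ to $c_i$, and use the solutions from (2) elsewhere. Then $f^n=g$ holds on c by definition, at level 1 by (1), and at higher levels by (2). Condition $(*)$ follows from (2) and (3). ∎

### 7.3 The algorithm

**Algorithm 1 (Linear nth root)**

1. *Tabulate the solvable pairs (U,z) by Lemma 15.*
2. *Test each candidate by Lemma 16. If L < n, try all choices of stacks. Otherwise try all choices of $W^0,..,W^{n-2}$ and sweep round the cycle. At each position record the attainable values of the last n−1 stacks. At the end check the conditions that wrap round.*
3. *By dynamic programming over sets of components, partition V into sets V(c) with c good. Fail if this is impossible.*
4. *Recover f from the tables. Return [f,B], where B is the set of atoms that begin chains.*

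**Example 17 (Trace of Algorithm 1)** *Take the clause D of Section 1 and n = 2. The only candidate is the fixed point 1, with $P_0=\{2,3\}$. The stack ({3},{2}) reduces to ({2},∅) and then to (∅,{4}), which fails. The stack ({2},{3}) reduces through ({3},{4}) and ({4},∅) to (∅,∅), which succeeds. So f(2) = 1, f(3) = 2 and f(4) = 3, giving the clause C.*

When S is empty, isomorphic subtrees need not be distinguished. The following count, in the manner of [2], measures the saving.

**Lemma 18 (Few submultisets)** *A multiset of rooted trees, or of connected self-maps, with at most k points in total has $2^{O(k/\log k)}$ submultisets up to isomorphism.*

**Proof.** An object with s points is described by a bracket string of length 2s. For a connected map, list the trees in order round its cycle. So there are at most $4^s$ types of size s, and at most $2\sqrt k$ types of size at most $\frac14\log_2k$. At most $4k/\log_2k$ members of the multiset are larger than this. The number of submultisets is thus at most $(k+1)^{2\sqrt k}\,2^{4k/\log_2k}$. ∎

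**Theorem 19 (Correctness and cost of Algorithm 1)** *Fix n ≥ 2. For a map clause D with unary side atoms, Algorithm 1 finds a linear nth root, or shows that none exists, in time $2^{O(k)}|D|^{O(1)}$. With no side atoms it can be implemented in time $2^{O(k/\log k)}$. The latter bound also holds for finding iterative nth roots of maps.*

**Proof.** The connected components of a solution f are sets V(c) with c good. Conversely, solutions on disjoint sets V(c) combine. The sweep in step 2 is valid because each condition of Lemma 16 involves at most n consecutive stacks. So the algorithm is correct.

There are at most $2^{nk}$ stacks. Steps 1 and 2 take time polynomial in this number and in |D|. Step 3 has at most $2^k$ states. This gives the first bound.

Now let S be empty, so that z and $(*)$ play no part. The *shape* of a set of points in one level is the multiset of isomorphism types of the g-trees below those points. The trees below the points of $U_0,..,U_{n-1}$ in a stack are disjoint. So solvability depends only on the n shapes, and it is defined for any n-tuple of shapes by taking disjoint trees of those types.

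Run Lemma 15 on tuples of shapes. Rule (2) replaces a single tree by the multiset of its immediate subtrees, and rule (3) splits multisets. Each coordinate remains a submultiset of the shape of some level. By Lemma 18 there are $(k\,2^{O(k/\log k)})^n=2^{O(k/\log k)}$ such tuples.

In step 2, condition (1) of Lemma 16 becomes an equation between multisets. Any solution in shapes lifts to actual sets, since the $P_t$ are disjoint and each $W^i_j$ with j < n occurs in exactly one equation.

In step 3, list the multisets of component types of the good sets V(c). Solutions transfer along isomorphisms. It therefore suffices to decide whether the multiset of all component types is a sum of listed multisets, repetitions allowed. By Lemma 18 this dynamic program has $2^{O(k/\log k)}$ states. Isomorphism types of trees and of connected maps are computable in polynomial time, and the second bound follows. ∎

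### 7.4 Limits of Algorithm 1

For n = 2, Lemma 6(3) shows that the algorithm decides whether any square root exists. For n ≥ 3 it searches only for linear roots, and the bound proved here for arbitrary roots is that of Theorem 3. The constants in the exponents depend on n. When n is unspecified, the lower bound of Theorem 11 still holds, but no matching upper bound is claimed.

## 8 Conclusion

Unless P = NP, the root extraction of [13] cannot be done in polynomial time, even for two-literal function-free clauses with n given. Under ETH, exhaustive search is optimal for function-free clauses and fixed n, up to a constant factor in the exponent. This remains so when no literal or term is lost. For linear roots of map clauses the exponent falls from k log k to k when the side atoms are unary, and to k/log k when there are none. Under ETH it can fall no further.

All the lower bounds use a recursive predicate whose arity grows with the input. The cost at bounded arity is left open, as is the cost of exact roots when factoring is permitted.

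## Appendix

## A Results used from the literature

ETH [8] asserts that, for some c > 0, satisfiability of 3-CNF formulae with N variables cannot be decided in time $2^{cN}$ times a polynomial in the input size.

**Fact A (Exact cover).** *Consider indexed families $\mathcal F$ of at least three non-empty sets, with total size $M=\sum_{F\in\mathcal F}|F|$. Deciding whether a subfamily partitions $\bigcup\mathcal F$ is NP-hard. Under ETH it cannot be done in time $2^{o(M)}$.*

This follows by a standard reduction. Three-colouring of N-vertex graphs of maximum degree four is NP-hard [4], and under ETH has no $2^{o(N)}$ algorithm [3, Lemma 1]. For each vertex v and colour c take the set $\{v\}\cup\{(a,c):a\text{ is an edge at }v\}$. Add the singleton $\{(a,c)\}$ for each edge a and colour c. Exact covers correspond to proper colourings, and M = O(N).

**Fact B (Subgraph isomorphism [3, Theorem 3]).** *Under ETH, no algorithm decides in time $2^{o(N\log N)}$ whether one N-vertex graph is isomorphic to a subgraph of another N-vertex graph.*

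**Fact C (Gottlob [5]).** *If C implies a non-tautological clause D, then the positive part of C θ-subsumes the positive part of D, and likewise for the negative parts.*
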